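# A Direct Approach to Hölder Calmness of Convex Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the mapping $(f,x)\mapsto\partial f(x)$, where $f$ ranges over the finite-valued convex functions on $\mathbb{R}^n$ and perturbations of $f$ are measured uniformly on a ball around $x_0$. Beer, Cánovas, López and Parra proved that this mapping is $(1/2)$-Hölder calm at $(f_0,x_0)$ if $\partial f_0$ is calm at every point of $\{x_0\}\times\partial f_0(x_0)$. We give a short proof. After a routine compactness step, it consists of adding two subgradient inequalities, one of them taken at an explicitly given point. No penalization, variational principle or subdifferential calculus is involved. The same two inequalities, together with the optimality condition for a convex function on a ball, give both lower estimates of these authors at once. In the uniform one, the constant $4$ becomes $2$, which is optimal.

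*Keywords:* Convex functions, subdifferentials, Hausdorff excess, Hölder calmness.

*2020 Mathematics Subject Classification:* 49J53, 52A41, 90C25, 90C31.

## 1. Introduction

Write $\Gamma$ for the family of convex functions $f\colon\mathbb{R}^n\to\mathbb{R}$. The object of this note is the mapping $\mathcal S\colon\Gamma\times\mathbb{R}^n\rightrightarrows\mathbb{R}^n$,

$$\mathcal S(f,x):=\partial f(x)=\{u\in\mathbb{R}^n : u'(z-x)\le f(z)-f(x)\ \text{ for all } z\in\mathbb{R}^n\}.$$

Here $u'z$ is the usual inner product, $\|\cdot\|$ its norm and $\mathbb B$ the closed unit ball. A point $x_0\in\mathbb{R}^n$ and a radius $\alpha>0$, both arbitrary, are fixed throughout. Perturbations are measured by the pseudometrics

$$d_\alpha(f,g):=\max_{z\in x_0+\alpha\mathbb B}|f(z)-g(z)|,\qquad d((f,x),(g,y)):=\max\{d_\alpha(f,g),\|x-y\|\}.$$

For nonempty $A,B\subset\mathbb{R}^n$, we write $d(u,B)$ for the distance from $u$ to $B$, and $e(A,B):=\sup_{u\in A}d(u,B)$ for the *excess* of $A$ over $B$. The *Hausdorff distance* is $d_H(A,B):=\max\{e(A,B),e(B,A)\}$.

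Given $f_0\in\Gamma$ and $u_0\in\partial f_0(x_0)$, the mapping $\partial f_0$ is *calm* at $(x_0,u_0)$ if, for some $\kappa\ge0$ and some neighborhoods $V$ of $x_0$ and $U$ of $u_0$,

$$d(w,\partial f_0(x_0))\le\kappa\|y-x_0\|\quad\text{whenever } y\in V \text{ and } w\in\partial f_0(y)\cap U. \tag{1}$$

Assuming this for every $u_0\in\partial f_0(x_0)$, Beer, Cánovas, López and Parra [1, Theorems 4.3 and 5.1] showed that $\mathcal S$ is *$(1/2)$-Hölder calm* at $(f_0,x_0)$. This means that there is a constant $\kappa_1$ with

$$e(\mathcal S(f,x),\mathcal S(f_0,x_0))\le\kappa_1\sqrt{d((f,x),(f_0,x_0))} \tag{2}$$

for all $(f,x)$ near $(f_0,x_0)$.

Their proof first matches each subgradient of one function with a nearby subgradient of the other [1, Theorem 3.4]. This takes a quadratic penalization, an estimate on a sphere, a discussion of where the minimizer lies, and a sum rule. The resulting lower estimate is recentered [1, Corollary 3.5]. It is then combined with an upper Lipschitz property of $\partial f_0$, obtained from upper semicontinuity and a finite covering [1, Theorem 4.1 and Corollary 4.2]. A second lower estimate [1, Theorem 3.2] has a separate proof, by $\varepsilon$-subdifferentials, separation and the Brøndsted–Rockafellar theorem. An application to convex inequality systems is given in [2]. For uniformly close weakly convex functions, Davis and Drusvyatskiy [4, Theorem 5.1] obtain a comparable matching of subgradients through proximal points.

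Our observation is that (2) requires no matching. Since $\partial f_0(x_0)$ is convex, the distance to it from $u\in\partial f(x)$ is measured along a single unit vector $v$. It is therefore enough to control $u'v$, and for this *any* subgradient of $f_0$ at the point $x+rv$, with a suitable $r>0$, will do. The lower estimate and its recentering thus drop out of the proof, and one displayed line, (7) below, takes their place.

The ingredients are classical. Bounding a subgradient by a difference quotient is the usual way to prove that derivatives of convex functions converge; see [6, Theorem 24.5]. In dimension one this device is known in statistical mechanics as Griffiths' lemma, and it is used there in quantitative form; see, e.g., [5, Chapter 3]. The first step of our proof of Theorem 4.1 reproves an implication of [1, Corollary 4.2] by a standard sequential argument. Our lower estimate may be viewed as a convex instance of the multidirectional mean value inequality of Clarke and Ledyaev [3]. No result of [1]–[5] is used in the proofs.

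Section 2 contains the elementary facts we need and the basic inequality. Section 3 treats the lower estimates and Section 4 the upper ones. Section 5 deduces (2). A reader interested only in (2) can skip Section 3.

## 2. Preliminaries and a first result

Every $f\in\Gamma$ is continuous, and each $\partial f(x)$ is nonempty, closed and convex [6, Corollary 10.1.1 and Theorem 23.4]. Moreover, $\partial f$ is bounded on bounded sets, because a nonzero $w\in\partial f(y)$ satisfies $\|w\|\le f(y+w/\|w\|)-f(y)$. For $A\subset\mathbb{R}^n$ we put $\partial f(A):=\bigcup_{x\in A}\partial f(x)$.

If $C\subset\mathbb{R}^n$ is nonempty, closed and convex, then each $u\in\mathbb{R}^n$ has a nearest point $p$ in $C$, its *projection*, and

$$(q-p)'(u-p)\le0\quad\text{for all } q\in C. \tag{3}$$

The next lemma is the monotonicity of the subdifferential, written for two functions.

**Lemma 2.1.** *Let $f,g\in\Gamma$ and $x,y\in x_0+\alpha\mathbb B$. If $u\in\partial f(x)$ and $w\in\partial g(y)$, then*

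$$(u-w)'(y-x)\le 2\,d_\alpha(f,g). \tag{4}$$

**Proof.** Add $u'(y-x)\le f(y)-f(x)$ and $w'(x-y)\le g(x)-g(y)$. The right-hand side of the sum is $(f-g)(y)-(f-g)(x)\le2\,d_\alpha(f,g)$. □

## 3. Lower Hölder type estimates

In this section only, we use the optimality condition of convex programming [6, Theorem 27.4]: if $y$ minimizes $h\in\Gamma$ over a convex set $K$, then some $s\in\partial h(y)$ satisfies $s'(z-y)\ge0$ for all $z\in K$.

**Theorem 3.1.** *Let $f,g\in\Gamma$ satisfy $d_\alpha(f,g)\le\delta$, and let $0<r\le\alpha$. Then*

$$\partial f(x_0)\subset\partial g(x_0+r\mathbb B)+\frac{2\delta}{r}\,\mathbb B.$$

*In particular, if $0<\delta\le\alpha^2$, then*

$$\partial f(x_0)\subset\partial g\big(x_0+\sqrt\delta\,\mathbb B\big)+2\sqrt\delta\,\mathbb B.$$

**Proof.** Given $u\in\partial f(x_0)$, let $y$ minimize $z\mapsto g(z)-u'z$ over the compact set $K:=x_0+r\mathbb B$. The optimality condition provides $w\in\partial g(y)$ with $(u-w)'(z-y)\le0$ for all $z\in K$. Hence, by (4),

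$$r\|u-w\|=\max_{z\in K}\,(u-w)'(z-x_0)=(u-w)'(y-x_0)\le2\delta.$$

The second assertion is the case $r=\sqrt\delta$. □

**Remark 3.2.** The second inclusion is [1, Theorem 3.4] with $2$ in place of $4$. It also contains [1, Theorem 3.2]. That theorem asks, for a given $\delta_0>0$, for some $\alpha>1$ such that this inclusion holds whenever $0<\delta<\delta_0$ and $d_\alpha(f,g)<\delta/2$. Any $\alpha>\max\{1,\sqrt{\delta_0}\}$ serves, whatever the functions are.

**Example 3.3.** The factor $2$ cannot be lowered for any $\delta>0$ and $0<r\le\alpha$. Take $n=1$, $x_0=0$, $t>r$, and

$$f(z):=\frac{2\delta}{t}\max\{z,0\}-\delta,\qquad g(z):=\frac{2\delta}{t}\max\{z-t,0\}.$$

Then $|f-g|\le\delta$ on $\mathbb{R}$, $\partial f(0)=[0,2\delta/t]$ and $\partial g([-r,r])=\{0\}$. The excess of the first set over the second tends to $2\delta/r$ as $t\downarrow r$.

## 4. Upper Hölder type estimates

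The following theorem carries the whole proof of (2).

**Theorem 4.1.** *Let $f_0\in\Gamma$, and suppose that $\partial f_0$ is calm at $(x_0,u_0)$ for every $u_0\in\partial f_0(x_0)$. Then there are $\kappa>0$ and $0<\eta\le\alpha$ such that*

$$e(\partial f(x),\partial f_0(x_0))\le\frac{2\,d_\alpha(f,f_0)}{r}+\kappa\,(\|x-x_0\|+r) \tag{5}$$

*for all $f\in\Gamma$, $x\in\mathbb{R}^n$ and $r>0$ with $\|x-x_0\|+r\le\eta$.*

**Proof.** Put $C:=\partial f_0(x_0)$. We first claim that, for some $\kappa>0$ and $0<\eta\le\alpha$,

$$d(w,C)\le\kappa\|y-x_0\|\quad\text{whenever } \|y-x_0\|\le\eta \text{ and } w\in\partial f_0(y). \tag{6}$$

If not, there are $y_k\to x_0$ and $w_k\in\partial f_0(y_k)$ with $d(w_k,C)>k\|y_k-x_0\|$. The sequence $(w_k)$ is bounded, so a subsequence converges to some $u_0$. Passing to the limit in $w_k'(z-y_k)\le f_0(z)-f_0(y_k)$, for each $z$, shows that $u_0\in C$. This subsequence contradicts the calmness (1) at $(x_0,u_0)$, and the claim follows.

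Now let $f,x,r$ be as in the statement, and let $u\in\partial f(x)$. We may assume that $u\notin C$. Let $p$ be the projection of $u$ on $C$, and set

$$v:=\frac{u-p}{\|u-p\|},\qquad y:=x+rv.$$

Then $\|y-x_0\|\le\|x-x_0\|+r\le\eta\le\alpha$. Pick any $w\in\partial f_0(y)$, and let $q$ be its projection on $C$. Bounding the three summands below by (4), (6) and (3), respectively, we get

$$d(u,C)=(u-p)'v=(u-w)'v+(w-q)'v+(q-p)'v\le\frac{2\,d_\alpha(f,f_0)}{r}+\kappa\|y-x_0\|+0. \tag{7}$$

This proves (5). □

Choosing $r=\sqrt\delta$ gives [1, Theorem 4.3].

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, and with its constants, let $0<\delta\le\eta^2/4$. Then every $f\in\Gamma$ with $d_\alpha(f,f_0)\le\delta$ satisfies*

$$\partial f\big(x_0+\sqrt\delta\,\mathbb B\big)\subset\partial f_0(x_0)+(2\kappa+2)\sqrt\delta\,\mathbb B.$$

**Proof.** If $\|x-x_0\|\le r:=\sqrt\delta$, then $\|x-x_0\|+r\le\eta$, and the right-hand side of (5) is at most $(2\kappa+2)\sqrt\delta$. The inclusion follows because $\partial f_0(x_0)$ is closed. □

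**Remark 4.3.** In the situation of Corollary 4.2 we have $\delta\le\alpha^2$, so Theorem 3.1 applies to the pair $(f_0,f)$. Together, the two results give

$$d_H\Big(\partial f\big(x_0+\sqrt\delta\,\mathbb B\big),\partial f_0(x_0)\Big)\le(2\kappa+2)\sqrt\delta,$$

which is [1, Corollary 4.4].

## 5. Conclusions

Both kinds of estimates come from inequality (4), and they differ in the choice of $y$. For the lower estimate, $y$ minimizes a tilted function over a ball. For the upper estimate, $y$ is obtained from $x$ by one step in a direction normal to $\partial f_0(x_0)$. It remains to record the Hölder calmness theorem [1, Theorem 5.1].

**Theorem 5.1.** *Let $(f_0,x_0)\in\Gamma\times\mathbb{R}^n$ and $\alpha>0$, and suppose that $\partial f_0$ is calm at $(x_0,u_0)$ for every $u_0\in\partial f_0(x_0)$. Then there are $\kappa_1>0$ and $0<\delta_1\le1$ such that*

$$e(\mathcal S(f,x),\mathcal S(f_0,x_0))\le\kappa_1\sqrt{d((f,x),(f_0,x_0))}$$

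*for all $(f,x)\in\Gamma\times\mathbb{R}^n$ with $d((f,x),(f_0,x_0))\le\delta_1$.*

**Proof.** With $\kappa$ and $\eta$ from Theorem 4.1, take $\kappa_1:=2\kappa+2$ and $\delta_1:=\min\{1,\eta^2/4\}$. Let $\delta:=d((f,x),(f_0,x_0))\le\delta_1$. If $\delta>0$, Corollary 4.2 applies, since $d_\alpha(f,f_0)\le\delta$ and $\|x-x_0\|\le\delta\le\sqrt\delta$. If $\delta=0$, let $r\downarrow0$ in (5). □
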